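# Optimal averaging of stochastic algorithms from their iterates alone, with application to U-statistic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive estimators of integrated squared density derivatives of Mokkadem and Pelletier pair each new observation with all the earlier ones. We show that Polyak–Ruppert averaging is inefficient for algorithms of this kind, and we determine what should replace it. We consider any sequence of iterates whose averaged error is, up to a polynomially smaller remainder, the sum of a nondegenerate self-similar Gaussian process of order $n^{-\beta}$, $0<\beta<1$, and of finitely many slower power terms. A single averaging rule, which is given the iterates and nothing else, converges at the rate $n^{-\beta}$, with a covariance given by a Szegő-type formula. In the limiting Gaussian model, this covariance is the local minimax bound when there is no slow term, and also in dimension one when the slow exponents are real and simple. We apply the rule to convergent algorithms with U-statistic noise of any order, under moment and regularity conditions. When all tuples are used, it recovers the covariance of the nonrecursive estimator for the stepsizes $\gamma n^{-\alpha}$, $1/2<\alpha<1$, and for $\gamma/n$ with $\gamma$ above the usual threshold. Below that threshold, it restores the rate $n^{-1/2}$ for smooth mean fields and all but countably many $\gamma$. This includes the Robbins–Monro algorithm.

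## 1 Introduction

Averaging has been the standard way of making a stochastic algorithm efficient since the work of Ruppert (1988) and Polyak and Juditsky (1992). It requires the stepsize to decrease more slowly than $1/n$, and the noise to behave like a martingale difference. With a stepsize $\gamma/n$ and a small $\gamma$, even the rate $n^{-1/2}$ is lost; see Chung (1954) and Nemirovski et al. (2009).

Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$. To estimate $I^{(m)}=\int[f^{(m)}]^2$, Mokkadem and Pelletier (2020) introduced a recursive version of the estimator of Hall and Marron (1987):

$$\hat I^{(m)}_n=(1-\gamma_n)\hat I^{(m)}_{n-1}+\gamma_n\frac{(-1)^m}{n-1}\sum_{k=1}^{n-1}K^{(2m)}_{h_n}(X_n-X_k),\tag{1}$$

where $K_h=h^{-1}K(\cdot/h)$. In the parametric regime, with $n\gamma_n\to\gamma$, they obtain the asymptotic variance $c_m(\gamma^2+4\gamma)/(2\gamma-1)$, where $c_m=\mathbb V[f^{(2m)}(X)]$. The efficient value $4c_m$ is reached at $\gamma=2$, whereas the classical theory would prescribe $\gamma=1$. The reason is that each observation keeps entering the noise after its arrival.

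The same happens for the general algorithm

$$\theta_n=\theta_{n-1}-\frac{\gamma_n}{|D_n|}\sum_{\mathbf i\in D_n}H(\theta_{n-1};X_{\mathbf i},X_n),\qquad n>r,\tag{2}$$

which searches for a zero of $u\mapsto\mathbb EH(u;X_1,\dots,X_r)$. Here $D_n$ is a family of subsets of $\{1,\dots,n-1\}$ of size $r-1$. The case $r=1$ is the Robbins–Monro algorithm. The case $r=2$ contains recursive rank estimators and online pairwise learning.

Since the classical prescriptions fail for (1), three questions arise. How much accuracy can be extracted from the iterates of an algorithm? Which average extracts it? Can that average be found without knowing how the iterates were produced?

Earlier answers rely on a known structure. Weighted averages were studied for martingale-type noise by Dippon and Renz (1997), Mokkadem and Pelletier (2011), and Wei et al. (2023). Frees and Ruppert (1990), whose aim is the closest to ours, obtain efficiency by least squares after a suboptimally tuned scalar Robbins–Monro experiment. Extrapolation with known exponents is used by Schucany and Sommers (1977) for kernel estimators, and by Dieuleveut et al. (2020) for stochastic gradients. Extrapolation with unknown exponents goes back to Prony and to Shanks (1955). Scieur et al. (2017) apply it to stochastic algorithms, to forget the initial condition faster. For pairwise algorithms, Kar et al. (2013) and Ying and Zhou (2016) give risk bounds, and Papa et al. (2015) study the sampling of tuples from a fixed data set.

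We answer the three questions for all trajectories which, in logarithmic time, consist of an exponentially damped stationary Gaussian process and of finitely many slower modes. We construct an average $\theta_n^*$ which uses neither the stepsize, nor the rate of convergence, nor the dependence structure of the noise. Theorem 1 gives its limit law. Theorem 2 shows that, in the limiting Gaussian model, no estimator does better, even if it knows the law of the noise. This lower bound covers every dimension when there is no slow mode, and dimension one when the slow modes are real and simple.

We then turn to (2), assuming that it converges and that moment and regularity conditions hold (Theorem 3). When all tuples are used, Polyak–Ruppert averaging has efficiency $r^2/[r^2+(r-1)^2]$, that is, $4/5$ for pairs, whereas $\theta^*_n$ is efficient. When the stepsize $\gamma/n$ is too small and the mean field is smooth, $\theta^*_n$ still converges at the rate $n^{-1/2}$, for all but countably many $\gamma$. Finally, for smooth densities and noncritical tuning, $\theta_n^*$ gives the parametric rate for (1) with a kernel of order two.

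The ingredients of the construction are classical: the time change of Lamperti (1962), the eigenvector form of Prony's method (Pisarenko, 1973), Szegő's extremal problem (Grenander and Szegő, 1958), and the estimation of a covariance by logarithmic averaging along one trajectory (Pelletier, 1998). Because $\theta^*_n$ learns in logarithmic time, our results are asymptotic, and we make no claim about moderate sample sizes. Corollary 1 gives explicit weights for the case when the structure is known.

## 2 Assumptions and Main Results

We identify a sequence $(v_n)$ with the function $v(t)=v_{\lceil e^t\rceil}$, $t\in\mathbb R$, and set

$$Mv(t)=\int_0^\infty e^{-s}v(t-s)\,ds .$$

Then $Mv(\log n)=n^{-1}\sum_{k\le n}v_k$, so that $M$ is the averaging operator. For a trajectory $(\theta_n)$ in $\mathbb R^d$, we write $x(t)=\theta_{\lceil e^t\rceil}$, $y=Mx$, and $\bar\theta_n=y(\log n)$. We need the following notions.

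* An *exponential polynomial* is an $\mathbb R^d$-valued finite sum $\sum_\lambda p_\lambda(t)e^{-\lambda t}$, where the $\lambda$ are distinct complex numbers and the $p_\lambda$ are nonzero $\mathbb C^d$-valued polynomials. In its list of exponents, $\lambda$ is repeated $1+\deg p_\lambda$ times.

* A function $F$ analytic in $\{\Re s>0\}$ is *outer* if $\log|F|$ is the Poisson integral of its boundary values. A rational function without zero or pole in $\{\Re s\ge0\}$ is outer.

* Let $Y$ be a centered stationary Gaussian process in $\mathbb R^d$, with $\mathbb EY(t)Y(0)^\top=(2\pi)^{-1}\int e^{i\omega t}S(\omega)d\omega$. It is *nondegenerate* if $\int(1+\omega^2)^{-1}\log\det S(\omega)\,d\omega>-\infty$. In that case (Rozanov, 1967, Chapter III),
$$Y(t)=\int_{-\infty}^t\varphi(t-u)\,dW(u),\tag{3}$$
where $W$ is a standard Brownian motion in $\mathbb R^d$ whose increments before $t$ span the same closed linear space as the values of $Y$ before $t$. The *outer factor* of $Y$ is $\Phi(s)=\int_0^\infty e^{-su}\varphi(u)du$. Up to an orthogonal matrix on the right, it is the only Laplace transform of a real square integrable matrix function such that $\Phi(i\omega)\Phi(i\omega)^*=S(\omega)$ and $\det\Phi$ is outer.

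Our general assumptions do not refer to any algorithm. They may hold on an enlarged probability space.

**(A1)** There exist $\theta\in\mathbb R^d$, $\beta\in(0,1)$ and $\delta>0$ such that, almost surely, as $t\to\infty$,
$$y(t)=\theta+\mu(t)+e^{-\beta t}Y(t)+O\big(e^{-(\beta+\delta)t}\big).$$
The slow term $\mu$ is a possibly random exponential polynomial. Its list of exponents $\lambda_1,\dots,\lambda_q$, $q\ge0$, takes countably many values, and $0<\Re\lambda_i<\beta$.

**(A2)** $Y$ is a nondegenerate centered stationary Gaussian process, with continuous paths and a bounded spectral density $S$.

We set

$$V=2\beta\,\Phi(\beta)\Phi(\beta)^\top,\qquad \Lambda=\prod_{i=1}^q\left|\frac{2\beta-\lambda_i}{\lambda_i}\right|^4 .$$

When $d=1$, this reads

$$V=2\beta\exp\left\{\frac\beta\pi\int_{\mathbb R}\frac{\log S(\omega)}{\beta^2+\omega^2}\,d\omega\right\}.$$

**The averaging rule.** Set $T=\log n$, $\ell=T^{1/3}$ and $Q=\lfloor\sqrt{\log T}\rfloor$. Let $|A|$ denote the Euclidean norm of the coefficients of a real polynomial $A$.

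1. For $0\le j\le Q$, compute
$$\rho_j=\min_{\deg A\le j,\ |A|=1}\big\|A(M)(1-M)y\big\|_{L^2[T-\ell,T]}.$$
Let $\hat q$ be the smallest $j$ such that $\rho_j\le e^\ell\rho_Q$, and let $\hat A$ be a minimizer for $j=\hat q$. Set
$$\hat\beta=-T^{-1}\log\rho_Q,\qquad z=\hat A(1)^{-2}\hat A(M)^2y .$$

2. Let $\mathbf z$ be the column obtained by stacking $z,Mz,\dots,M^Qz$, and let $\mathbf 1$ be obtained by stacking $Q+1$ identity matrices. Compute
$$\hat C=\int_{T/2}^{T/2+\ell}e^{2\hat\beta t}\,[\mathbf z(t)-\mathbf 1z(T)]\,[\mathbf z(t)-\mathbf 1z(T)]^\top dt .$$

3. Return
$$\theta^*_n=(\mathbf 1^\top\hat C^{-1}\mathbf 1)^{-1}\mathbf 1^\top\hat C^{-1}\mathbf z(T).$$

If $T<3$, or if one of these expressions is undefined, we set $\theta_n^*=\bar\theta_n$. Thus $\theta^*_n$ is an affine combination of iterated averages of $\theta_1,\dots,\theta_n$, with matrix coefficients computed from $\theta_1,\dots,\theta_n$.

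**Theorem 1 (One rule for all trajectories)** *Let (A1) and (A2) hold. Conditionally on the list of exponents of $\mu$,*
$$n^\beta(\theta^*_n-\theta)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Lambda V).$$

The next result shows that neither $V$ nor $\Lambda$ is an artefact of the rule.

**Theorem 2 (Optimality)** *Let $Y$ satisfy (A2), and suppose that*
$$y(t)=\theta+\sum_{i=1}^qa_ie^{-\lambda_it}+e^{-\beta t}Y(t)$$
*is observed for $t\le T$, with $\beta\in(0,1)$, $q$ and $S$ known. Assume either that $q=0$, or that $d=1$, the $a_i$ are nonzero, and the $\lambda_i$ are distinct points of $(0,\beta)$. Then, for all estimators $\tilde\theta_T$, all $v\in\mathbb R^d$, and every neighbourhood $\mathcal U$ of the parameter $(\theta,(a_i),(\lambda_i))$,*
$$\liminf_{T\to\infty}\ \sup_{\mathcal U}\ e^{2\beta T}\,\mathbb E\big[v^\top(\tilde\theta_T-\theta)\big]^2\ \ge\ \Lambda\,v^\top Vv .$$
*Moreover, the above rule applied to $y$ is regular in the sense of Hájek, with limit law $\mathcal N(0,\Lambda V)$.*

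**Remark 1** The formula for $V$ tells which estimators can be made efficient by averaging. Take $d=1$, $\beta=1/2$, $q=0$, and $Y(t)=e^{-t/2}\int_0^{e^t}w(ve^{-t})dB(v)$, where $B$ is a standard Brownian motion and $\int_0^1w=1$. This is the limit form of an estimator which gives the weight $w(k/n)/n$ to the $k$-th observation; equal weights give the variance 1. Write $\int_0^1w(v)v^{s-1/2}dv=\Theta(s)\Phi(s)$, with $\Theta$ inner. Then $V=|\Theta(1/2)|^{-2}$. Hence the variance 1 is recovered if and only if this Mellin transform of $w$ is outer.

**Algorithms with U-statistic noise.** In (2), let the $X_i$ be i.i.d. in an arbitrary measurable space. Let $H$ be $\mathbb R^d$-valued, integrable, and symmetric in its $r$ last arguments. The family $D_n$ consists either of $b$ subsets drawn independently and uniformly at each step, or of all the subsets, in which case we write $b=\infty$. We set

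$$\psi(u)=\mathbb EH(u;X_1,\dots,X_r),\qquad g(x)=\mathbb EH(\theta;x,X_2,\dots,X_r),$$
$$\Sigma=\mathbb V[g(X)],\qquad \Sigma'=b^{-1}\big(\mathbb V[H(\theta;X_1,\dots,X_r)]-\Sigma\big),$$
$$\Sigma_-=\Sigma+\Sigma',\qquad\Sigma_+=(2r-1)^2\Sigma+\Sigma' .$$

We write $H(u)$ for $H(u;X_1,\dots,X_r)$. The suprema below are assumed measurable.

**(B1)** $\theta_n\to\theta$ almost surely, $\psi(\theta)=0$, $\psi$ is of class $C^2$ near $\theta$, and the eigenvalues of $J=\psi'(\theta)$ have positive real parts.

**(B2)** There is a closed ball $\mathcal B$ centered at $\theta$ such that $\sup_{u\in\mathcal B}|H(u)|$ has moments of all orders. Moreover, for some $C,\kappa>0$ and all $u\in\mathcal B$, $\epsilon>0$,
$$\mathbb E\sup_{u'\in\mathcal B,\ |u'-u|\le\epsilon}|H(u')-H(u)|^2\le C\epsilon^{2\kappa}.$$

**(B3)** $\Sigma$ is positive definite, and $\gamma_n=\gamma n^{-\alpha}$ with $\gamma>0$ and $1/2<\alpha\le1$.

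Assumption (B2) allows discontinuous functions, such as the Hodges–Lehmann kernel $\mathbb 1\{x_1+x_2\le2u\}-1/2$ when $X$ has a bounded density. We denote by $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ the geometric mean of two positive definite matrices.

**Theorem 3 (U-statistic noise)** *Let (B1)–(B3) hold.*

1. *If $\alpha<1$, then*
$$\sqrt n(\bar\theta_n-\theta)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ J^{-1}\frac{\Sigma_-+\Sigma_+}2J^{-\top}\Big).$$

2. *Assume that $\alpha<1$, or that $\alpha=1$ and the eigenvalues of $\gamma J$ have real parts larger than $1/2$. Then (A1) and (A2) hold with $\beta=1/2$ and $q=0$, and $\sqrt n(\theta^*_n-\theta)\xrightarrow{\mathcal D}\mathcal N(0,V)$ with*
$$V=J^{-1}\Big[\frac{\Sigma_-+\Sigma_+}4+\frac{\Sigma_-\#\Sigma_+}2\Big]J^{-\top}.$$

3. *Assume that $\alpha=1$, that $\psi$ is $C^\infty$ near $\theta$, and that no sum of eigenvalues of $\gamma J$, repetitions allowed, has real part $1/2$. Then (A1) and (A2) hold with $\beta=1/2$, and $\theta_n^*-\theta=O_{\mathbb P}(n^{-1/2})$.*

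The eigenvalue condition of Part 3 excludes only countably many values of $\gamma$. By Parts 1 and 2, Polyak–Ruppert averaging is suboptimal for every $r\ge2$ and every $b$.

**Corollary 1 (The case $b=\infty$)** *Under the assumptions of Part 2 of Theorem 3, with $b=\infty$, we have $V=r^2J^{-1}\Sigma J^{-\top}$. If $\alpha<1$, then $\bar\theta_n$ has the asymptotic covariance $[1+(1-1/r)^2]V$, whereas*
$$n^{-r}\sum_{k=1}^n\big[k^r-(k-1)^r\big]\theta_k$$
*is asymptotically normal with the covariance $V$.*

The matrix $r^2J^{-1}\Sigma J^{-\top}$ is the covariance of the influence function $-rJ^{-1}g$ of $\theta$. It is the asymptotic covariance of the nonrecursive estimator built on the complete U-statistic; see Bose (1998) for the convex case.

**Integrated squared density derivatives.** In (1), the kernel changes with $n$, and its bias may produce further slow terms.

**Corollary 2 (The algorithm (1))** *Let $f$ have bounded and square integrable derivatives of all orders, with $c_m>0$. Let $K$ be symmetric, compactly supported, of class $C^{2m}$, and of integral one. Take $\gamma_n=\gamma/n$ and $h_n=n^{-a}$, with $\gamma>0$ and $0<a<1/(4m+1)$, and apply the rule to $\theta_n=\hat I_n^{(m)}$.*

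1. *If $\gamma>1/2$ and $K$ has order $k>1/(2a)$, then $\sqrt n(\theta^*_n-I^{(m)})\xrightarrow{\mathcal D}\mathcal N(0,4c_m)$.*
2. *If $\gamma\ne1/2$ and $1/(4a)$ is not an integer, then $\theta^*_n-I^{(m)}=O_{\mathbb P}(n^{-1/2})$, whatever the order of $K$.*

## 3 Proofs

The letters $C$ and $c$ denote positive constants which may change from line to line. In pathwise bounds they may be random. The exponent $\delta>0$ is decreased whenever necessary.

### 3.1 Proof of Theorem 1

We work on the event that the list of exponents takes a given value, and we assume $\beta+\delta<1$. We shall often use the fact that $C^Q=T^{o(1)}$. Set

$$M_\beta v(t)=\int_0^\infty e^{-(1-\beta)s}v(t-s)\,ds,$$

so that $M(e^{-\beta t}v)=e^{-\beta t}M_\beta v$.

Stationarity and Fernique's theorem give $|Y(t)|\le C(1+|t|)$ almost surely. The remainder in (A1) is therefore bounded by $Ce^{-(\beta+\delta)t}$ on the whole line. It follows that, for all $j\ge0$,

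$$M^jy(t)=\theta+M^j\mu(t)+e^{-\beta t}\big[M_\beta^jY(t)+R_j(t)\big],\tag{4}$$

with $|R_j(t)|\le C^{j+1}e^{-\delta t}$ and $|M^j_\beta Y(t)|\le C^{j+1}(1+|t|)$.

**Lemma 1** *Let $Z$ satisfy (A2). Let $\mathbf Z$ be obtained by stacking $Z,M_\beta Z,\dots,M^k_\beta Z$, with $k\le Q+1$, and let $C_Z$ be its covariance matrix.*

1. *The eigenvalues of $C_Z$ lie in $[C^{-Q},C^Q]$.*
2. *For any nonrandom interval $\mathcal I$ of length $\ell$, we have $\ell^{-1}\int_{\mathcal I}\mathbf Z\mathbf Z^\top=C_Z+O_{\mathbb P}(T^{-1/7})$. This remains true if we subtract from each coordinate of $\mathbf Z$ its projection on a nonrandom subspace of $L^2(\mathcal I)$ of fixed dimension.*

*Proof.* The transfer function of $M_\beta$ is $\zeta_\omega=(1-\beta+i\omega)^{-1}$. For $P(\zeta)=\sum_jp_j\zeta^j$ with $p_j\in\mathbb R^d$, we thus have

$$\mathbb V\Big[\sum_jp_j^\top M_\beta^jZ(0)\Big]=\frac1{2\pi}\int P(\zeta_\omega)^\top S_Z(\omega)\overline{P(\zeta_\omega)}\,d\omega .$$

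The upper bound follows, since $\zeta_\omega$ is bounded.

By nondegeneracy, $S_Z\ge c\,\mathrm{Id}$ on a bounded set $F$ of positive measure. It is thus enough to bound $\int_F|P(\zeta_\omega)|^2d\omega$ from below for a scalar polynomial $P(\zeta)=p\prod_i(\zeta-w_i)$. Since $\omega\mapsto\zeta_\omega$ is bi-Lipschitz on bounded sets,

$$\inf_{w\in\mathbb C}\int_F\log\frac{|\zeta_\omega-w|}{1+|w|}\,d\omega>-\infty .$$

Jensen's inequality then yields

$$\int_F|P(\zeta_\omega)|^2d\omega\ge C^{-Q}|p|^2\prod_i(1+|w_i|)^2\ge C^{-Q}|P|^2 .$$

For Part 2, the cross-spectral densities of the coordinates of $\mathbf Z$ are bounded by $C^Q$ in $L^1$ and in $L^\infty$, hence in $L^2$. By the formulas of Isserlis and Plancherel, each entry of $\ell^{-1}\int_{\mathcal I}\mathbf Z\mathbf Z^\top$ has variance at most $C^Q/\ell$. This gives the first claim. The inner product of a coordinate of $\mathbf Z$ with a unit vector of $L^2(\mathcal I)$ has variance at most $C^Q$. The projection therefore changes the matrix by $O_{\mathbb P}(C^Q/\ell)$. $\square$

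For an exponent $\lambda$ of $\mu$, of multiplicity $k_\lambda$, and for a polynomial $A$, we set

$$[A]_\lambda=\max_{j<k_\lambda}\big|A^{(j)}\big(1/(1-\lambda)\big)\big| .$$

**Lemma 2** *For all polynomials $A$ and all $t\ge2$,*
$$t^{-C}|A(M)\mu(t)|\le\sum_\lambda[A]_\lambda e^{-t\Re\lambda}\le t^C\big\|A(M)(1-M)\mu\big\|_{L^2[t-1,t]} .$$

*Proof.* We have $M(pe^{-\lambda t})=e^{-\lambda t}(1-\lambda+d/dt)^{-1}p$. So $M$ acts on $p$ as $(1-\lambda)^{-1}+D$, where $D$ lowers the degree by exactly one. Consequently, $A(M)$ turns $p_\lambda$ into

$$\sum_{j<k_\lambda}\frac{1}{j!}A^{(j)}\big(1/(1-\lambda)\big)D^jp_\lambda .$$

The $D^jp_\lambda$ are linearly independent, so the norm of this polynomial is comparable to $[A]_\lambda$. The same holds for $(1-M)\mu$, which has the same list of exponents because $\lambda\neq0$.

A translation by $t$ changes the norm of a polynomial of bounded degree by a factor between $t^{-C}$ and $t^C$. Finally, on the finite-dimensional space spanned by the $s^je^{-\lambda s}$, $j<k_\lambda$, the norm of $L^2[-1,0]$ is equivalent to the norm of the coefficients. $\square$

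**Removal of the slow term.** Set

$$A_0(\zeta)=\prod_{i=1}^q\frac{1-(1-\lambda_i)\zeta}{\lambda_i}.$$

This polynomial is real, $A_0(1)=1$, and $A_0(M)\mu=0$. Since $\beta<1$, taking $A=A_0/|A_0|$ and using (4) gives $\rho_q\le e^{-\beta T+\ell}$ for large $n$.

Conversely, let $|A|=1$ and $\deg A\le Q$, and set $\tilde A(\zeta)=(1-\zeta)A(\zeta)$. The coefficients of $A$ are partial sums of those of $\tilde A$, so $|\tilde A|\ge1/(Q+1)$. By (4),

$$e^{\beta t}\tilde A(M)y=e^{\beta t}\tilde A(M)\mu+\tilde A(M_\beta)Y+O(C^Qe^{-\delta t}).$$

The coordinates of the first term on the right lie in a nonrandom space of dimension $q$. We project on the orthogonal complement of this space in $L^2[T-\ell,T]$, and apply Lemma 1. With probability tending to one, and uniformly in $A$, the squared norm of the left-hand side is at least $\ell C^{-Q}\ge1$. Hence

$$e^{-\beta T}\le\rho_Q\le\rho_q\le e^{-\beta T+\ell}.\tag{5}$$

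From now on we assume (5). It implies

$$|\hat\beta-\beta|\le\ell/T,\qquad\hat q\le q,\qquad\rho_{\hat q}\le e^{-\beta T+2\ell}.$$

By (4), we get $\|\hat A(M)(1-M)\mu\|_{L^2[T-1,T]}\le2e^{-\beta T+2\ell}$ for large $n$. Lemma 2 then gives

$$[\hat A]_\lambda\le e^{-(\beta-\Re\lambda)T+3\ell}.\tag{6}$$

By Hermite interpolation, the remainder of the division of $\hat A$ by $A_0$ is $O(e^{-cT})$. Since $\deg\hat A\le q$ and $|\hat A|=1$, the quotient is a constant bounded away from zero. Therefore $|\hat A(1)|\ge c$, and the coefficients of $B=\hat A^2/\hat A(1)^2$ differ from those of $A_0^2$ by $O(e^{-cT})$.

The reason for squaring $\hat A$ is that it squares the bound (6). Indeed, Leibniz's formula gives $[\zeta^jB]_\lambda\le C^Q[\hat A]_\lambda^2$ for $j\le Q$. By Lemma 2, for $T/2\le t\le T$,

$$e^{\beta t}|M^jB(M)\mu(t)|\le\sum_\lambda e^{-(\beta-\Re\lambda)T+7\ell}=O(e^{-cT}).$$

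Let $Z=A_0(M_\beta)^2Y$, and let $\mathbf Z$ be as in Lemma 1, with $k=Q$. In view of (4), we have shown that, uniformly on $[T/2,T]$,

$$e^{\beta t}[\mathbf z(t)-\mathbf 1\theta]=\mathbf Z(t)+O(e^{-cT}).\tag{7}$$

The transfer function of $A_0(M_\beta)$ is $\prod_i(s-\beta+\lambda_i)/[\lambda_i(s+1-\beta)]$. We have $|i\omega-\beta+\lambda|=|i\omega+\beta-\bar\lambda|$, and the list of exponents is invariant under conjugation. So $Z$ satisfies (A2), and its outer factor is

$$\Phi_Z(s)=\Phi(s)\prod_{i=1}^q\left[\frac{s+\beta-\lambda_i}{\lambda_i(s+1-\beta)}\right]^2 .$$

In particular, $2\beta\,\Phi_Z(\beta)\Phi_Z(\beta)^\top=\Lambda V$, and this matrix is invertible.

**Estimation of the weights.** Let $t\in[T/2,T/2+\ell]$. By (7), we have $e^{\beta t}|z(T)-\theta|=O(e^{-cT})$. Moreover,

$$e^{2(\hat\beta-\beta)t}=e^{(\hat\beta-\beta)T}\big[1+O(T^{-1/3})\big].$$

Lemma 1 and (7) thus yield

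$$\ell^{-1}e^{-(\hat\beta-\beta)T}\hat C=C_Z+O_{\mathbb P}(T^{-1/7}).$$

The weights in Step 3 do not change when $\hat C$ is multiplied by a scalar, and the eigenvalues of $C_Z$ lie in $[C^{-Q},C^Q]$. These weights therefore differ by $O_{\mathbb P}(T^{-1/8})$ from

$$P_Q=(\mathbf 1^\top C_Z^{-1}\mathbf 1)^{-1}\mathbf 1^\top C_Z^{-1}.$$

Since $|\mathbf Z(T)|=O_{\mathbb P}(C^Q)$, we obtain

$$n^\beta(\theta^*_n-\theta)=P_Q\mathbf Z(T)+o_{\mathbb P}(1).\tag{8}$$

**Identification of the limit.** Let $W$ be the Brownian motion in the representation (3) of $Z$, and set

$$\xi(t)=2\beta\,\Phi_Z(\beta)\int_{-\infty}^te^{-\beta(t-u)}dW(u).$$

Then $\mathbb V[\xi(0)]=\Lambda V$, and $\mathbb E[Z(t)\xi(0)^\top]=e^{\beta t}\Lambda V$ for $t\le0$. Since $M_\beta$ leaves $e^{\beta t}$ invariant,

$$\mathbb E[\mathbf Z(0)\xi(0)^\top]=\mathbf 1\Lambda V.\tag{9}$$

For every matrix $P$ such that $P\mathbf 1=\mathrm{Id}$, it follows that

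$$\mathbb E|P\mathbf Z(0)-\xi(0)|^2=\mathbb E|P\mathbf Z(0)|^2-\operatorname{tr}(\Lambda V).$$

By the Gauss–Markov theorem, $P_Q$ minimizes this quantity. Let us show that the minimum goes to zero as $Q\to\infty$.

The coordinates of the $M_\beta^jZ(0)$, $j\ge0$, span the past of $Z$. Indeed, let $\eta$ be orthogonal to all of them. The Laplace transform of the bounded continuous function $s\mapsto\mathbb E[\eta Z(-s)]$ then vanishes at $1-\beta$ together with all its derivatives, so this function is zero.

Hence there exist matrices $P'_Q$ such that $P'_Q\mathbf Z(0)\to\xi(0)$ in $L^2$. By (9), $P'_Q\mathbf 1\to\mathrm{Id}$, so we may replace $P'_Q$ with $(P'_Q\mathbf 1)^{-1}P'_Q$. The minimum thus goes to zero, and stationarity gives $P_Q\mathbf Z(T)-\xi(T)\to0$ in $L^2$.

Finally, $\xi$ is a stationary Ornstein–Uhlenbeck process, hence it is mixing. So $\xi(T)$ converges in law to $\mathcal N(0,\Lambda V)$ conditionally on any event of positive probability. Theorem 1 follows from (8). $\square$

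### 3.2 Proof of Theorem 2

Set $\sigma_i=\beta-\lambda_i$ and $a_i'=a_i/\Phi(\sigma_i)$; recall that an outer function has no zero. By (3), we have $e^{\beta t}y(t)=\int_{-\infty}^t\varphi(t-u)\,d\tilde W(u)$, where

$$d\tilde W(u)=\Big[e^{\beta u}\Phi(\beta)^{-1}\theta+\sum_{i=1}^qa'_ie^{\sigma_iu}\Big]du+dW(u).$$

It is thus enough to prove the lower bound when the increments of $\tilde W$ before $T$ are observed.

We introduce local parameters $(\tau,(b_i),(b_i'))$ by replacing $\theta$ with $\theta+e^{-\beta T}\tau$, and $a_i'e^{\sigma_iu}$ with

$$a_i'e^{\sigma_iu}\exp\big\{e^{-\sigma_iT}[b_i+b'_i(u-T)]/a_i'\big\}.$$

For large $T$, the corresponding parameter belongs to $\mathcal U$. As a function of $s=u-T$, the change in the drift converges in $L^2(-\infty,0)$ to

$$e^{\beta s}\Phi(\beta)^{-1}\tau+\sum_{i=1}^q(b_i+b_i's)e^{\sigma_is}.\tag{10}$$

By the Cameron–Martin formula, the model is locally asymptotically normal, and its information is the squared norm of (10).

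If $q=0$, the information for $\tau$ is $V^{-1}$. If $d=1$, the efficient information for $\tau$ is $\Phi(\beta)^{-2}$ times the squared distance from $e^{\beta s}$ to the span of the $e^{\sigma_is}$ and $se^{\sigma_is}$. By Cauchy's determinant formula, with each $\sigma_i$ counted twice, this squared distance is

$$\frac1{2\beta}\prod_{i=1}^q\Big(\frac{\beta-\sigma_i}{\beta+\sigma_i}\Big)^4=\frac1{2\beta\Lambda}.$$

In both cases, the efficient information is $(\Lambda V)^{-1}$. The lower bound follows from the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5).

The proof of Theorem 1 uses only (4), so (8) holds here. The Gaussian variable $P_Q\mathbf Z(T)$ is the normalized response to the noise of a nonrandom linear filter. This filter preserves the constants, and annihilates $e^{-\lambda_it}$ and $te^{-\lambda_it}$. The covariance of $P_Q\mathbf Z(T)$ with the score associated with (10) is therefore $\tau$. Regularity follows from Le Cam's third lemma. $\square$

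### 3.3 Proof of Theorem 3

We set $u_n=\theta_n-\theta$, and write (2) as

$$u_n=u_{n-1}-\gamma_n[\psi(\theta_{n-1})+e_n].\tag{11}$$

Unless otherwise stated, the bounds below hold almost surely, and those involving $\epsilon$ hold for every $\epsilon>0$. When studying $e_n$, we may replace $\theta_{n-1}$ with its projection on $\mathcal B$, since this changes only finitely many terms. Let $\mathcal F_n$ be generated by the observations and the draws up to time $n$.

**A first bound on the noise.** Let $U_nF$ be the U-statistic of $X_1,\dots,X_n$ with kernel $F$ of order $r-1$. Hoeffding's representation and Rosenthal's inequality give, for $p\ge2$,

$$\|U_nF-\mathbb EF\|_p\le C_p\big(n^{-1/2}\|F\|_2+n^{-1+1/p}\|F\|_p\big).$$

Consider nonrandom families of kernels, of cardinality polynomial in $n$, which are bounded in every $L^p$. By the Borel–Cantelli lemma, uniformly over such families,

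$$|U_nF-\mathbb EF|\le Cn^\epsilon\big(n^{-1/2}\|F\|_2+n^{-1}\big).$$

Let $u$ run over an $n^{-1/\kappa}$-net of $\mathcal B$, and set $\Omega_u=\sup_{|u'-u|\le n^{-1/\kappa}}|H(u')-H(u)|$, so that $\|\Omega_u\|_2\le C/n$. We apply the previous bound to the kernels obtained by integrating the last variable in

$$H(u)-H(\theta),\qquad|H(u)-H(\theta)|^2,\qquad\Omega_u,\qquad\Omega_u^2 .$$

Let $H_1(u)$ and $H_2(u)$ denote the integrals of $H(u)$ and of $|H(u)-H(\theta)|^2$ in the last variable. We obtain, uniformly in $u\in\mathcal B$,

$$\big|U_n[H_1(u)-H_1(\theta)]-\psi(u)\big|\le Cn^\epsilon\big(n^{-1/2}|u-\theta|^\kappa+n^{-1}\big),\tag{12}$$
$$U_nH_2(u)\le C\big(|u-\theta|^{2\kappa}+n^{-1/2+\epsilon}\big).\tag{13}$$

Moreover, with $\bar g_n=n^{-1}\sum_{k\le n}g(X_k)$, we have (Serfling, 1980, Section 5.3)

$$U_nH_1(\theta)=(r-1)\bar g_n+O(n^{-1+\epsilon}).\tag{14}$$

Since $\mathbb E[e_n|\mathcal F_{n-1}]=U_{n-1}H_1(\theta_{n-1})-\psi(\theta_{n-1})$, this conditional mean is $O(n^{-1/2+\epsilon})$. The martingale differences $e_n-\mathbb E[e_n|\mathcal F_{n-1}]$ are bounded in every $L^p$. Burkholder's inequality and the Borel–Cantelli lemma then yield

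$$\Big|\sum_{l<k\le n}e_k\Big|\le Cn^\epsilon\sqrt{n-l}\qquad\text{for all }l<n.\tag{15}$$

**A first bound on the iterates.** By (B1), $\psi(\theta_{n-1})=J_nu_{n-1}$ for large $n$, with $J_n\to J$. Choose $\tau$ such that $\|e^{-\tau J}\|\le1/4$. Choose integers $n_i$ such that $\sum_{n_i<k\le n_{i+1}}\gamma_k\to\tau$; then $n_{i+1}-n_i=O(n_i^\alpha)$.

With $\Pi_{k,n}=(\mathrm{Id}-\gamma_nJ_n)\cdots(\mathrm{Id}-\gamma_{k+1}J_{k+1})$, we have, for $n_i<n\le n_{i+1}$,

$$u_n=\Pi_{n_i,n}u_{n_i}-\sum_{n_i<k\le n}\Pi_{k,n}\gamma_ke_k .$$

On this block, the supremum and the total variation of $k\mapsto\Pi_{k,n}\gamma_k$ are $O(\gamma_{n_i})$. By (15) and summation by parts, the last sum is $O(n_i^{-\alpha/2+\epsilon})$. Since $\Pi_{n_i,n_{i+1}}\to e^{-\tau J}$, we get, for large $i$,

$$|u_{n_{i+1}}|\le\tfrac12|u_{n_i}|+Cn_i^{-\alpha/2+\epsilon}.$$

The ratio $n_{i+1}/n_i$ tends to $1$ if $\alpha<1$, and to $e^{\tau/\gamma}$ if $\alpha=1$. Hence, for a nonrandom $c_0>0$,

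$$u_n=O(n^{-\alpha/2+\epsilon})\ \text{ if }\alpha<1,\qquad u_n=O(n^{-c_0})\ \text{ if }\alpha=1.\tag{16}$$

**Gaussian approximation of the noise.** Set $w(\mathbf x,x')=H(\theta;\mathbf x,x')-g(x')$, and define the martingale differences

$$\eta_n=\frac1{|D_n|}\sum_{\mathbf i\in D_n}w(X_{\mathbf i},X_n)-U_{n-1}H_1(\theta).$$

By (12), (14) and (16),

$$e_n=g(X_n)+(r-1)\bar g_{n-1}+\eta_n+\eta_n'+O(n^{-1/2-\delta}),\tag{17}$$

where $\eta'_n$ is a martingale difference with $\mathbb E[|\eta_n'|^2|\mathcal F_{n-1}]\le U_{n-1}H_2(\theta_{n-1})$. This bound decreases polynomially, by (13) and (16). The martingale convergence theorem and Kronecker's lemma give $\sum_{k\le n}\eta_k'=O(n^{1/2-\delta})$.

For each $x'$, the kernel $w(\cdot,x')$ is centered. So $\bar w_n=U_{n-1}w(\cdot,X_n)$ is $O(n^{-1/2})$ in $L^2$, and so is $U_{n-1}H_1(\theta)$. Given $\mathcal F_{n-1}$ and $X_n$, the average in the definition of $\eta_n$ has mean $\bar w_n$ and second moment

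$$b^{-1}U_{n-1}\big[ww^\top(\cdot,X_n)\big]+(1-b^{-1})\bar w_n\bar w_n^\top .$$

Consequently, the covariance of $(g(X_n),\eta_n)$ given $\mathcal F_{n-1}$ is within $O(n^{-1/2})$ of $\operatorname{diag}(\Sigma,\Sigma')$ in $L^1$.

We now use the following special case of Theorem 1 in Eberlein (1986). Let $(\varepsilon_n)$ be vector martingale differences, bounded in $L^3$, whose conditional covariances converge to a nonrandom $\Gamma$ in $L^1$ at a polynomial rate. Then, on an enlarged space, there is a Brownian motion $B$ with covariance $\Gamma$ such that $\sum_{k\le v}\varepsilon_k=B(v)+O(v^{1/2-\delta})$ almost surely, for some $\delta>0$.

We obtain independent Brownian motions $B$ and $B'$, with covariances $\Sigma$ and $\Sigma'$. Set $G_0(t)=e^{-t/2}B(e^t)$ and $G_0'(t)=e^{-t/2}B'(e^t)$. By (17),

$$Me(t)=e^{-t/2}G(t)+O\big(e^{-(1/2+\delta)t}\big),\qquad G=G_0+(r-1)M_{1/2}G_0+G_0'.\tag{18}$$

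The process $G$ satisfies (A2), with the spectral density

$$S_G(\omega)=\frac{[\omega^2+(r-\frac12)^2]\Sigma+(\omega^2+\frac14)\Sigma'}{(\omega^2+\frac14)^2}=\frac{\omega^2\Sigma_-+\frac14\Sigma_+}{(\omega^2+\frac14)^2}.$$

Integration gives $\mathbb V[G(0)]=(\Sigma_-+\Sigma_+)/2$. With $R=(\Sigma_-^{-1/2}\Sigma_+\Sigma_-^{-1/2})^{1/2}$, the outer factor of $G$ is

$$\Phi_G(s)=(s+\tfrac12)^{-2}\,\Sigma_-^{1/2}(s+\tfrac12R).$$

Therefore

$$\Phi_G(\tfrac12)\Phi_G(\tfrac12)^\top=\frac{\Sigma_-+\Sigma_+}4+\frac{\Sigma_-\#\Sigma_+}2 .\tag{19}$$

**The case $\alpha<1$.** We divide (11) by $\gamma_n$ and sum:

$$J\sum_{k\le n}u_{k-1}=-\sum_{k\le n}e_k+\sum_{k\le n}\frac{u_{k-1}-u_k}{\gamma_k}+O\Big(1+\sum_{k\le n}|u_k|^2\Big).$$

By (16) and summation by parts, the last two terms are $O(n^{\alpha/2+\epsilon})$ and $O(n^{1-\alpha+\epsilon})$. In view of (18), (A1) holds with $\mu=0$ and $Y=-J^{-1}G$. Part 1 follows. For $\alpha<1$, Part 2 follows from (19) and Theorem 1.

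**The case $\alpha=1$.** We multiply (11) by $n$ and sum, which gives

$$\theta_n-\bar\theta_n=-\frac\gamma n\sum_{k\le n}[\psi(\theta_k)+e_k]+O(n^{-1}).$$

Set $v=y-\theta$ and $\Delta(u)=\psi(\theta+u)-Ju$. We have $x-\theta=v+\dot v$ outside the jump times of $x$. Since $e_n=O(n^{1/2-\delta})$, we get

$$\dot v=-\gamma Jv-\gamma M[\Delta(x-\theta)]-\gamma Me+O\big(e^{-(1/2+\delta)t}\big).\tag{20}$$

Let $\mathcal E$ be the set of the sums of eigenvalues of $\gamma J$, repetitions allowed. We say that a function is *of type $\sigma$* if, for every $\sigma'<\sigma$, it differs by $O(e^{-\sigma't})$, as $t\to\infty$, from an exponential polynomial with exponents in $\mathcal E$. We decrease $c_0$ so that it is smaller than $1/2$ and than the real parts of the eigenvalues of $\gamma J$. We first work under the assumptions of Part 3, and use two facts.

(a) *If $\dot v+\gamma Jv$ is of type $\sigma$, then so are $v$ and $\dot v$.* The solutions of the homogeneous equation are exponential polynomials with exponents in $\mathcal E$. So are the solutions associated with such a forcing term. For a forcing term $O(e^{-\sigma't})$, where $\sigma'$ is not the real part of an eigenvalue, variation of constants gives a solution which is $O(e^{-\sigma't})$. One integrates from $+\infty$ on the spectral subspace where the real parts are less than $\sigma'$, and from $0$ on the other one.

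(b) *If $x-\theta$ is of type $\sigma\le1/2$, then $M[\Delta(x-\theta)]$ is of type $\sigma+c_0$.* Let $x-\theta=\pi+O(e^{-\sigma't})$, with $\pi$ an exponential polynomial as above. Both $x-\theta$ and $\pi$ are $O(e^{-c_0t})$, and $\Delta'(0)=0$. Hence
$$\Delta(x-\theta)=\Delta(\pi)+O\big(e^{-(\sigma'+c_0)t}\big).$$
By Taylor's formula at an order larger than $1/c_0$, $\Delta(\pi)$ is of type $1$. Finally, $M$ preserves the types smaller than $1$.

By (16), $x-\theta$ is of type $c_0$, and by (18), $Me$ is of type $1/2$. In view of (20), one application of (b) and (a) raises the type of $x-\theta$ from $\sigma$ to $\min\{\sigma+c_0,1/2\}$. After finitely many steps, $x-\theta$ is of type $1/2$, and $M[\Delta(x-\theta)]$ is of type $1/2+c_0$.

No eigenvalue of $\gamma J$ has real part $1/2$. The equation $\dot Y=(\frac12-\gamma J)Y-\gamma G$ therefore has a stationary solution, which is the convolution of $G$ with an exponentially decreasing two-sided kernel. The transfer function is $-\gamma(s-\frac12+\gamma J)^{-1}$, so $Y$ satisfies (A2).

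By (18), (20) and (a), the function $v-e^{-t/2}Y$ is of type $1/2+\delta$. Only finitely many points of $\mathcal E$ have real part less than $1$, and none has real part $1/2$. We let $\mu$ collect the terms whose exponents have real parts less than $1/2$. Then (A1) holds, and Part 3 follows from Theorem 1.

Now suppose that all the eigenvalues of $\gamma J$ have real parts larger than $1/2$. We can then take $\pi=0$ in (b), so the argument only requires $\psi$ to be $C^2$, and it gives $\mu=0$. The outer factor of $Y$ is $\gamma(s-\frac12+\gamma J)^{-1}\Phi_G(s)$. Its value at $s=1/2$ is $J^{-1}\Phi_G(\frac12)$, and (19) completes the proof of Part 2. $\square$

### 3.4 Proof of Corollary 1

For $b=\infty$, we have $\Sigma_-=\Sigma$, $\Sigma_+=(2r-1)^2\Sigma$, and $\Sigma_-\#\Sigma_+=(2r-1)\Sigma$. The first two assertions follow from Theorem 3.

Since $x=y+\dot y$, the weighted average equals

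$$r\int_0^\infty e^{-rs}x(T-s)\,ds=ry(T)-r(r-1)\int_0^\infty e^{-rs}y(T-s)\,ds .$$

This operation acts on $Y=-J^{-1}G$ with the transfer function $r(s+\frac12)/(s+r-\frac12)$. The resulting spectral density is $r^2J^{-1}\Sigma J^{-\top}/(\omega^2+\frac14)$, which corresponds to the covariance $V$. $\square$

### 3.5 Proof of Corollary 2

The algorithm (1) has the form (11), with $\psi(u)=u-I^{(m)}$. Set

$$L_n=(-1)^mK_{h_n}^{(2m)},\qquad I_n=\mathbb EL_n(X_1-X_2),$$
$$g_n=L_n*f-I_n,\qquad g=(-1)^mf^{(2m)}-I^{(m)}.$$

Hoeffding's decomposition gives

$$-e_n=I_n-I^{(m)}+g_n(X_n)+\frac1{n-1}\sum_{k<n}g_n(X_k)+\eta_n ,$$

where $\eta_n$ is a martingale difference with $\mathbb E\eta_n^2=O(n^{-1}h_n^{-4m-1})$. This variance decreases polynomially, and so does $\|g_n-g\|_\infty=O(h_n^2)$.

The partial sums of $\eta_n$ and of $(g_n-g)(X_n)$ are thus $O(n^{1/2-\delta})$. By Hoeffding's inequality, $(n-1)^{-1}\sum_{k<n}(g_n-g)(X_k)=O(n^{-1/2-\delta})$. Hence the centered part of $e_n$ satisfies (18), with $r=2$, $\Sigma=c_m$ and $\Sigma'=0$.

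Next, $I_n=\int K(u)\phi(h_nu)du$, where $\phi(s)=\int f^{(m)}(x)f^{(m)}(x-s)dx$ is smooth and even. So $I_n-I^{(m)}$ has an expansion to any order in the powers $n^{-2aj}$, $j\ge1$. It is $O(n^{-ak})$ when $K$ has order $k$. Under the assumptions of either part, we thus have

$$Me(t)=\mu_0(t)+e^{-t/2}G(t)+O\big(e^{-(1/2+\delta)t}\big),$$

where $\mu_0$ is a linear combination of the $e^{-2ajt}$ with $2aj<1/2$. In Part 1, $\mu_0=0$.

In particular, $n^{-1}\sum_{k\le n}e_k\to0$. Since $J_n=1$ here, the block argument leading to (16) shows that $\hat I_n^{(m)}\to I^{(m)}$. So (20) holds, with $J=1$ and $\Delta=0$. We define $Y$ as in Section 3.3, and apply (a) after adding the exponents of $\mu_0$ to $\mathcal E$. This gives (A1) and (A2) with $\beta=1/2$, the exponents of $\mu$ being among $\gamma$ and the $2aj$. Part 2 follows from Theorem 1.

In Part 1, we have $\mu=0$ and $\gamma>1/2$. As in Section 3.3, (19) then gives $V=4c_m$. $\square$

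## References

Bose, A. (1998). Bahadur representation of $M_m$ estimates. *Ann. Statist.* 26.

Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25.

Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.

Dippon, J. and Renz, J. (1997). Weighted means in stochastic approximation of minima. *SIAM J. Control Optim.* 35.

Eberlein, E. (1986). On strong invariance principles under dependence assumptions. *Ann. Probab.* 14.

Frees, E. W. and Ruppert, D. (1990). Estimation following a sequentially designed experiment. *J. Amer. Statist. Assoc.* 85.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications.* University of California Press.

Hall, P. and Marron, J. S. (1987). Estimation of integrated squared density derivatives. *Statist. Probab. Lett.* 6.

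Kar, P., Sriperumbudur, B., Jain, P. and Karnick, H. (2013). On the generalization ability of online learning algorithms for pairwise loss functions. *Proc. ICML.*

Lamperti, J. (1962). Semi-stable stochastic processes. *Trans. Amer. Math. Soc.* 104.

Mokkadem, A. and Pelletier, M. (2011). A generalization of the averaging procedure: the use of two-time-scale algorithms. *SIAM J. Control Optim.* 49.

Mokkadem, A. and Pelletier, M. (2020). Recursive estimators of integrated squared density derivatives. *Statist. Probab. Lett.* 157.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.

Papa, G., Clémençon, S. and Bellet, A. (2015). SGD algorithms based on incomplete U-statistics: large-scale minimization of empirical risk. *Adv. Neural Inf. Process. Syst.* 28.

Pelletier, M. (1998). On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Process. Appl.* 78.

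Pisarenko, V. F. (1973). The retrieval of harmonics from a covariance function. *Geophys. J. R. Astron. Soc.* 33.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Rozanov, Yu. A. (1967). *Stationary Random Processes.* Holden-Day.

Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72.

Scieur, D., d'Aspremont, A. and Bach, F. (2017). Nonlinear acceleration of stochastic algorithms. *Adv. Neural Inf. Process. Syst.* 30.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics.* Wiley.

Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.* 34.

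van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wei, Z., Zhu, W. and Wu, W. B. (2023). Weighted averaged stochastic gradient descent: asymptotic normality and optimality. Preprint.

Ying, Y. and Zhou, D.-X. (2016). Online pairwise learning algorithms. *Neural Comput.* 28.
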